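# A Short Proof That the Proportional Veto Core Is Non-Empty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaudhury et al. (2024) introduced the proportional veto core (PVC) as a fairness notion for federated learning. Their main theorem says that the ε-PVC is non-empty for arbitrary measurable utilities. Existing proofs have the agents eliminate models in turn, which requires either cutting out sets of prescribed measure or passing to a random sample. We give a short proof without elimination: add a suitable constant to each agent's utility, and choose a model that nearly maximizes the minimum. The proof works on any probability space. We also show that the theorem needs a correction concerning ties. It holds in full generality when every member of a blocking coalition must gain, but can fail when indifferent agents may join, as the printed definition allows.

## 1. Introduction

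In federated learning (FL), agents with different data train one shared model, and they may disagree about which model is best. The proportional veto core, due to Moulin (1981), resolves this disagreement by giving each coalition power in proportion to its size. Roughly, a model is *ε-PVC-stable* if no coalition $T$ of the $n$ agents unanimously prefers a $1-|T|/n+\varepsilon$ fraction of all models to it.

Chaudhury et al. (2024) brought this notion to FL. Their Theorem 1 asserts that stable models exist whenever the model set and the utilities are Lebesgue-measurable. The proof first shows that an agent's least preferred models can be separated into a set of any prescribed volume. It then removes $n$ such sets in succession, and finally checks that the surviving models are stable.

**Our approach.** We replace this procedure with one objective: the utility of the worst-off agent, after shifting the utilities by constants that sum to zero. We choose the constants to maximize the average of this objective over all models. Every coalition $T$ then contains a worst-off agent on at least a $|T|/n$ fraction of the models, since otherwise lowering its constants would raise the average. If $T$ unanimously prefers one of those models to $\theta$, that model has a higher objective value than $\theta$. Hence $T$ cannot block a model near the top.

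**Our results.** We prove that the ε-PVC is non-empty for every $\varepsilon>0$, every probability measure on the models, and all measurable utilities (Theorem 1). The proof is self-contained and has no auxiliary lemma.

One point about the statement needs care. The printed definition of Chaudhury et al. lets a coalition block using Pareto improvements, so some of its members may be indifferent. With that definition the theorem is false (Example 1). Their argument establishes the version in which all members strictly gain, and this is also the version used in later work. We prove that version with no further assumptions. We also obtain the printed version for all non-degenerate instances and for all instances with at most two agents (Corollary 1).

### 1.1. Related work

Moulin (1981) proved non-emptiness for finitely many strictly ranked alternatives. In that setting, Ianovski & Kondratev (2021) compute the core using flows and select from it with a simultaneous eating rule. Kizilkaya & Kempe (2023) relate a generalized core to matchings and veto orders.

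The existence proofs we know for infinitely many alternatives all rely on elimination. Alamdari et al. (2024) carry the argument of Chaudhury et al. over to policy aggregation. Chooi et al. (2026) allow a general distribution over alternatives and let each voter veto mass $(1-\varepsilon)/n$, which shows that the core has measure at least $\varepsilon$. They also obtain a stable alternative by running a veto procedure on a random sample and applying Hoeffding's inequality. Both papers define blocking by strict preference.

The function we maximize to find the constants is not new. It is the dual objective of semi-discrete optimal transport (Aurenhammer et al., 1998; see Mérigot & Thibert, 2020), and inequality (1) below is a form of its first-order optimality condition. Our contribution is the observation that this condition yields the veto core, which we have not seen elsewhere. We prove the condition directly and use no result from transport theory.

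## 2. Theoretical Guarantees

An instance consists of agents $[n]=\{1,\dots,n\}$, a probability space $(P,\mu)$ of models, and measurable utilities $u_i:P\to[0,1]$. The range is no restriction: only comparisons of utilities matter, so real-valued utilities can be composed with a strictly increasing map into $[0,1]$.

The setting of Chaudhury et al. is $P\subseteq\mathbb R^N$ with $\mu=\lambda/\lambda(P)$, where $\lambda$ is Lebesgue measure. Their definition uses this ratio, and so presupposes $0<\lambda(P)<\infty$.

### 2.1. Infeasibility under Pareto Blocking

For a model $\theta$ and a non-empty coalition $T$, let $D_T(\theta)$ be the set of models $x$ with $u_i(x)\ge u_i(\theta)$ for all $i\in T$, strictly for at least one. Say that $T$ *Pareto-blocks* $\theta$ if
$$\mu(D_T(\theta))\ge 1-|T|/n+\varepsilon.$$
This is the notion in Definition 1 of Chaudhury et al., as spelled out in the sentence following it. It can exclude every model, even for affine utilities.

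**Example 1.** Let $n\ge3$, and let $P=[0,1]$ with Lebesgue measure. Set $u_1(x)=x$ and $u_2(x)=1-x$, and give all other agents constant utilities.

If $\theta\le1/2$, then $T=[n]\setminus\{2\}$ has $D_T(\theta)=(\theta,1]$. If $\theta\ge1/2$, then $T=[n]\setminus\{1\}$ has $D_T(\theta)=[0,\theta)$. In both cases $\mu(D_T(\theta))\ge1/2$, while the blocking threshold is $1/n+\varepsilon$. Thus every model is Pareto-blocked when $\varepsilon\le 1/2-1/n$. For $n\ge4$, this covers every $\varepsilon\in(0,1/n)$.

The original proof breaks at the claim that a blocking set avoids the models removed by *every* member of $T$. The justification given applies only to a member who strictly gains.

### 2.2. Definition of the Proportional Veto Core

We therefore require strict preference, as do Alamdari et al. (2024) when they restate the theorem. Write
$$B_T(\theta)=\{x\in P: u_i(x)>u_i(\theta)\text{ for all }i\in T\}.$$

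**Definition 1** (ε-proportional veto core). A model $\theta$ is *ε-PVC-stable* if
$$\mu(B_T(\theta))<1-|T|/n+\varepsilon$$
for every non-empty $T\subseteq[n]$. The *ε-PVC* is the set of these models.

**Remark 1.** Chaudhury et al. call an instance *non-degenerate* if every level set of every $u_i$ has measure zero. For such instances, their definition and Definition 1 agree. Indeed, $B_T(\theta)\subseteq D_T(\theta)$, and the difference lies in the null set $\bigcup_{i\in T}\{x:u_i(x)=u_i(\theta)\}$.

### 2.3. Existence of PVC-Stable Models

**Theorem 1.** *For every instance and every $\varepsilon>0$, the ε-proportional veto core is non-empty.*

*Proof.* **Choosing the offsets.** For $w\in\mathbb R^n$ with $\sum_i w_i=0$, put
$$g_w(x)=\min_{i\in[n]}\,\bigl(u_i(x)+w_i\bigr).$$
The average $\int g_w\,d\mu$ is 1-Lipschitz in $w$ for the maximum norm. It is non-negative at $w=0$, and negative outside the compact set of zero-sum vectors with all $w_i\ge-1$. So some zero-sum $w$ maximizes it. Fix this $w$ and write $g=g_w$.

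**Perturbing them.** Given a non-empty coalition $T$ and $\delta>0$, let
$$A_\delta=\{x: u_i(x)+w_i\ge g(x)+\delta\text{ for all }i\in T\}.$$
Subtract $\delta$ from the offset of each member of $T$. The minimum is unchanged on $A_\delta$ and falls by at most $\delta$ elsewhere. Now add $\delta|T|/n$ to all $n$ offsets. This restores their zero sum and raises the minimum by $\delta|T|/n$ everywhere. The average cannot have increased overall, so $\delta|T|/n\le\delta\,(1-\mu(A_\delta))$. Dividing by $\delta$ and letting $\delta\downarrow0$ gives
$$\mu\{x: u_i(x)+w_i>g(x)\text{ for all }i\in T\}\le 1-|T|/n. \tag{1}$$

**Choosing the model.** For any $\theta$, if $x\in B_T(\theta)$ and $g(x)\le g(\theta)$, then
$$u_i(x)+w_i>u_i(\theta)+w_i\ge g(\theta)\ge g(x)\qquad\text{for all }i\in T,$$
so $x$ lies in the set in (1). Therefore
$$\mu(B_T(\theta))\le 1-|T|/n+\mu\{x:g(x)>g(\theta)\}. \tag{2}$$
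The last term does not depend on $T$. It is zero if $\theta$ maximizes $g$. If $g$ has no maximizer, take models $\theta_k$ with $g(\theta_k)\uparrow\sup g$. The sets $\{x:g(x)>g(\theta_k)\}$ then decrease to the empty set, so one of them has measure less than $\varepsilon$. In either case we obtain an ε-PVC-stable model. □

We now return to the printed definition.

**Corollary 1.** *Let $\varepsilon>0$.*

*(i) Every non-degenerate instance has a model that no coalition Pareto-blocks.*

*(ii) Every instance has an ε-PVC-stable model that is Pareto-blocked neither by a single agent nor by $[n]$. In particular, if $n\le2$, no coalition Pareto-blocks it.*

*Proof.* Part (i) follows from Theorem 1 and Remark 1.

For (ii), take an ε-PVC-stable model $\theta_0$ and let
$$Q=\{x:u_i(x)\ge u_i(\theta_0)\text{ for all }i\in[n]\}.$$
This set contains $\theta_0$. Each $\theta\in Q$ is stable, because $B_T(\theta)\subseteq B_T(\theta_0)$.

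Let $U=\sum_i u_i$. Apply the final step of the proof of Theorem 1 to $U$ on $Q$. This gives $\theta\in Q$ with $\mu\{x\in Q:U(x)>U(\theta)\}<\varepsilon$. That set contains $D_{[n]}(\theta)$, so $[n]$ does not Pareto-block $\theta$. No single agent does either, since $D_{\{i\}}(\theta)=B_{\{i\}}(\theta)$. □

The correction thus preserves all three guarantees that Chaudhury et al. derive from stability. The model in (ii) is ε-rankwise proportional and ε-Pareto-optimal, even with ties. Their guarantee for aligned preferences assumes non-degeneracy, where the two definitions agree.

## 3. A PVC-Stable Objective

The function $g$ does not depend on $\varepsilon$, and (2) holds for every model. This gives two further results with little extra work. The first includes Moulin's finite theorem, by taking $\mu$ uniform. The second recovers the size bound of Chooi et al. (2026, Proposition 3.1) for preferences given by measurable utilities.

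**Corollary 2.** *(i) Every maximizer $\theta$ of $g$ satisfies $\mu(B_T(\theta))\le1-|T|/n$ for all non-empty $T$. A maximizer exists if $P$ is finite, or if $P$ is compact and the utilities are continuous.*

*(ii) For $\varepsilon\in(0,1)$, the ε-PVC contains a measurable set of measure at least $\varepsilon$.*

*Proof.* Part (i) follows from (2), since a minimum of finitely many continuous functions is continuous.

For (ii), let $I=\{s\in\mathbb R:\mu\{g>s\}<\varepsilon\}$. By (2), every model in $g^{-1}(I)$ is stable. Since $g$ is bounded, $I$ equals $(c,\infty)$ or $[c,\infty)$ for some real $c$. In the first case $c\notin I$, so $\mu\{g>c\}\ge\varepsilon$. In the second case, $\mu\{g\ge c\}=\lim_{s\uparrow c}\mu\{g>s\}\ge\varepsilon$. □

## 4. Discussion

The final count in the elimination proof can be shortened, because the sets removed by a coalition are pairwise disjoint and avoid its blocking set. The construction of those sets remains. Each of the $n$ rounds needs a quantile of the remaining measure, and then either a cut through a level set or a fractional removal of mass. Sampling avoids the cuts, but needs a concentration bound on top of the finite veto argument.

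The proof of Theorem 1 has no rounds, quantiles, cuts or sampling, and it needs no separate treatment of ties or atoms. Besides integrating a bounded function, it uses only the extreme value theorem and continuity of measure along monotone sequences.

Chaudhury et al. ask whether some objective function captures PVC guarantees. Inequality (2) gives one answer: egalitarian welfare does, after additive offsets. The offsets depend on the instance and solve a concave maximization problem in $n-1$ variables, whatever the dimension of the models. Maximizing $g$ over the models may still be hard, and we make no claim about efficient training.
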